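# Arc Length and Turning Points: Exact Limits of the GP-Induced Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaytsev, Koldasbayeva and Serov (2026) adapt Kernel Mean Matching to dependent sampling through a closed-form effective sample size $n_{\rm eff}^{\rm GP}$, derived from a Gaussian process (GP) model of the loss. We determine how far any method can improve on it in that model when the length-scale $h$ of the loss is small. Let the record span $T$ correlation lengths. In dimension $d\ge2$, for $T$ polynomially below $h^{1-d}$, the optimal effective sample size is the arc length of the covariate path divided by an explicit multiple of $h$. For long records this exceeds $n_{\rm eff}^{\rm GP}$ by an exact constant, which is $\pi/2$ in the plane. The threshold is sharp: above it, for the squared-exponential kernel and a compactly supported target, a constant fraction of the nominal sample size is attainable. In dimension one the possible gain is unbounded. We also find the limiting coverage of the GP-calibrated interval. For records of fixed length the error is not asymptotically normal, and in dimension one it is generated by the turning points of the path.

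## 1 Introduction

Risk is often estimated from monitoring records, in which consecutive covariates are nearly equal. Such a record holds less information than its length suggests. The usual remedy is to replace the sample size $n$ by an effective sample size.

Zaytsev, Koldasbayeva and Serov (2026), henceforth ZKS, develop this remedy for Kernel Mean Matching (KMM). They model the covariates as a stationary Gaussian sequence and the conditional loss as a GP with length-scale $h$. Averaging the autocorrelation over both gives a formula $n_{\rm eff}^{\rm GP}$, which they insert in a Wald interval. The formula suggests a tradeoff: smoother losses retain more dependence and leave fewer effective samples.

The formula describes the mean variance of one estimator. It does not show that the lost information is lost to every estimator, or that the normal approximation is valid. This paper answers both questions for rough losses. The approach is to condition on the covariate path, which turns both into questions about the geometry of a curve.

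The contributions are the following.

1. We prove a lower bound for all estimators and confidence sets, with its exact constant, and give weights that attain it (Theorem 1).
2. We show that the smoothness–dependence tradeoff ends at $h\approx T^{-1/(d-1)}$ (Theorem 2).
3. We derive the limit law of the GP-calibrated statistic. For fixed $T$, no deterministic effective sample size makes it standard normal (Theorem 3).

## 2 Related Work

KMM is due to Huang et al. (2006). Yu and Szepesvári (2012) bounded its error for independent samples, and ZKS extended that bound to mixing sequences. Neither paper proves a lower bound. Hirshberg et al. (2019) showed that ridge-penalized matching is efficient for independent samples. Reweighting is also known to accelerate integration from Markov designs (Azaïs et al., 2018) and from independent pools (Hayakawa, 2026). These analyses keep the function class fixed. Our lower bound concerns a path that stays sparse at the scale of the loss.

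Defining an effective sample size through optimal weights is standard in spatial statistics (Vallejos and Osorio, 2014). For the exponential kernel without noise, the corresponding quantity is the *magnitude* of the design. Its proportionality to length is known for segments and circles (Leinster and Willerton, 2013), and Gimperlein et al. (2022) give expansions for fixed smooth manifolds. These are the closest precedents of Theorem 1(a). That theorem also covers the squared-exponential kernel, noise, self-intersections, and random paths whose length grows up to the sharp threshold.

A factor $\log(1/h)$ is known to appear in the variance of kernel density estimators along differentiable paths (Blanke and Bosq, 1997; Sköld and Hössjer, 1999). Theorem 3 identifies the random variable behind that variance. Gaussian scale mixtures are familiar from random walks in random scenery (Kesten and Spitzer, 1979).

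**Table 1: Relation to earlier theory.**

| Reference | Provides | Added here |
|---|---|---|
| ZKS | Mean variance of the sample average | Bound for all estimators, limit law |
| Magnitude asymptotics | Fixed sets, exponential kernel | Growing random paths, sharp threshold |
| Continuous-time density estimation | Logarithmic variance | Turning-point law, coverage |

## 3 Theory

### 3.1 Problem Setup

We use the model of ZKS (Section 3.3 and Appendix E), with the covariates scaled to unit variance.

**Assumption 1 (Covariate Path).** The process $X:\mathbb R\to\mathbb R^d$ has independent, centred, stationary Gaussian coordinates with covariance $r(t)=e^{-t^2/2}$. We observe $X_i=X(i/\ell)$ for $1\le i\le n$, and put $T=n/\ell$.

**Assumption 2 (Loss Surface).** The responses are $Y_i=\theta+u(X_i)+\sigma\epsilon_i$, where $\theta$ is unknown and $\sigma>0$ is fixed. The $\epsilon_i$ are independent standard normal variables. The field $u$ is a centred GP with kernel $k_h(x,y)=k(|x-y|/h)$, where $k(s)=e^{-s^2/2}$ or $k(s)=e^{-s}$. The objects $X,u,\epsilon$ are independent.

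**Assumption 3 (Overlap).** The target law $Q$ has a continuous density ratio $\omega\le B$ with respect to $P=N(0,I_d)$. Its Lebesgue density is $q$. The estimand is $\mu=\theta+\int u\,dQ$.

**Assumption 4 (Rough Loss, Dense Sampling).** We let $h\to0$, with $\ell h\to\infty$ and $n\le h^{-p}$ for some fixed $p$. Either $T$ is fixed or $T\to\infty$.

*Remark 1 (Scope).* ZKS centre the GP at zero. An unknown level $\theta$ leaves their formula unchanged, and it prevents an estimator from reading the answer off the prior. The condition $\ell h\to\infty$ says that consecutive values of the loss are strongly correlated.

**The GP-induced effective sample size.** Let $c(t)=\mathbb E\,k_h(X(0),X(t))$. The formula of ZKS is
$$
n_{\rm eff}^{\rm GP}=\frac{n}{1+2\sum_{j=1}^{n-1}(1-j/n)\,\bar\rho_j},\qquad \bar\rho_j=\frac{c(j/\ell)-c(\infty)}{1-c(\infty)} .
$$
Put $\kappa=2\int_0^\infty k$, which equals $\sqrt{2\pi}$ or $2$. With $\xi\sim N(0,I_d)$, define
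$$
b_1=\sqrt{2/\pi}\,\log(1/h),\qquad b_d=\mathbb E|\xi|^{-1}\quad(d\ge2).
$$

**Proposition 1.** *Under Assumptions 1–4, $n_{\rm eff}^{\rm GP}\sim T/(\kappa h\,b_d)$.*

The logarithm therefore occurs only for $d=1$, and it occurs for both kernels. This corrects Appendix E.2 of ZKS, where it is said to disappear for the exponential kernel.

**The optimal effective sample size.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_h$, with feature map $\Phi$, and let $\Phi_Q=\int\Phi\,dQ$. Define
$$
\mathcal R(w)=\Big\|\sum_iw_i\Phi(X_i)-\Phi_Q\Big\|^2+\sigma^2|w|^2,\qquad 
\frac1{n^\star}=\min_{\sum_i w_i=1}\mathcal R(w).
$$
This is ridge-penalized KMM with signed weights and an unlimited target sample.

The number $n^\star$ limits every procedure, linear or not, even one that knows $Q$, $h$ and $\sigma$. Given $X$, the minimax mean squared error over $\theta$ is $1/n^\star$. The minimax expected length of a confidence set with conditional level $1-\alpha$ is $2z_{1-\alpha/2}/\sqrt{n^\star}$. Both statements are proved in Lemma 1.

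### 3.2 Main Lower Bound

**Theorem 1 (Exact Optimal Effective Sample Size).** *Suppose Assumptions 1–4 hold.*

*(a) Let $d\ge2$ and $T\le h^{1-d+\delta}$ for some $\delta>0$. Let $L=\int_0^T|X'(t)|\,dt$ be the length of the path. Then*
$$
n^\star=(1+o_P(1))\,\frac{L}{\kappa h}.
$$
*This value is attained by the step-length weights $w_i\propto|X_{i+1}-X_i|$, $i<n$.*

*(b) Let $d=1$, let $T$ be fixed, and let $I=X([0,T])$ be the range of the path. Then, almost surely,*
$$
\frac{1}{\kappa h\,n^\star}\to H_T:=\int_{\mathbb R\setminus I}q^2+\frac{Q(\mathbb R\setminus I)^2}{|I|}.
$$

The exponent in the restriction on $T$ cannot be improved.

**Theorem 2 (Beyond the Threshold).** *Suppose Assumptions 1–4 hold, $k(s)=e^{-s^2/2}$, and $Q$ has compact support. Let $d\ge1$, $T\ge h^{1-d-\delta}$ and $\ell\ge h^{-1-\delta}$ for some $\delta>0$. Then there is $c>0$ such that $cn\le n^\star\le n/\sigma^2$ with probability tending to one.*

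**Interpretation.** Comparison with Proposition 1 gives three regimes.

1. **Sparse paths.** In the setting of Theorem 1(a) with $T\to\infty$, ergodicity gives $L/T\to\mathbb E|\xi|$. Hence, in probability,
$$
\frac{n^\star}{n_{\rm eff}^{\rm GP}}\to\gamma_d:=\mathbb E|\xi|\cdot\mathbb E|\xi|^{-1}=\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{d-1}2)}{\Gamma(\frac d2)^2}.
$$
We have $\gamma_2=\pi/2$, $\gamma_3=4/\pi$ and $\gamma_d\to1$. The ZKS formula uses the harmonic mean of the speed, whereas the optimum uses the arithmetic mean. No method can gain more than this factor.

2. **Dense paths.** In the setting of Theorem 2 the gain has order $\ell h\,b_d$, which is polynomially large. For $d\ge2$, increasing $h$ thus lowers $n^\star$ until $h\approx T^{-1/(d-1)}$, as ZKS predict. Beyond that point $n^\star$ returns to order $n$, while $n_{\rm eff}^{\rm GP}$ keeps falling.

3. **One dimension.** For fixed $T$ and $H_T>0$, the gain is asymptotic to $b_1/(TH_T)$, which diverges. Without shift, $H_T$ has order $T^{-2}(\log T)^{-1/2}$ in probability as $T\to\infty$ (Appendix C). Taking the limits in this order, the gain has order $T\sqrt{\log T}\,\log(1/h)$.

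### 3.3 Limit Law and Coverage of the GP-Calibrated Interval

ZKS treat the fitted weights as fixed proxies for the density ratio. We analyse their interval with the ratio itself. Put $\omega_i=\omega(X_i)$ and
$$
\hat w_i=\frac{n\omega_i}{\sum_j\omega_j},\qquad \hat\mu=\frac1n\sum_i\hat w_iY_i,\qquad \hat s^2=\frac1n\sum_i\hat w_i^2(Y_i-\hat\mu)^2 .
$$
The interval is $\hat\mu\pm z\hat s/\sqrt{n_{\rm eff}^{\rm GP}}$. For a time interval $A$, define
$$
\Pi(A)=\begin{cases}\displaystyle\sqrt{2\pi}\sum_{t\in A:\,X'(t)=0}\frac{\omega(X(t))^2}{|X''(t)|},&d=1,\\[3ex]
\displaystyle\frac1{b_d}\int_A\frac{\omega(X(t))^2}{|X'(t)|}\,dt,&d\ge2.\end{cases}
$$

**Theorem 3 (Limit Law).** *Suppose Assumptions 1–4 hold. If $T$ is fixed, suppose also that $\omega>0$. Then*
$$
\frac{\sqrt{n_{\rm eff}^{\rm GP}}\,(\hat\mu-\mu)}{\hat s}\ \Rightarrow\ \sqrt{\frac{W}{1+\sigma^2}}\;Z,
$$
*where $Z$ is standard normal and independent of $W$. If $T\to\infty$, then $W=1$. If $T$ is fixed, then*
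$$
W=\frac{\Pi([0,T])}{\int_0^T\omega(X(t))^2\,dt},
$$
*and $W$ is not constant. For fixed $T$ and $d=1$, the limit has an atom at zero, and the limiting miscoverage is at least $cz^{-4}$ for all $z\ge1$.*

**Consequences for calibration.** The normal approximation holds exactly when $T\to\infty$, although $n_{\rm eff}^{\rm GP}\to\infty$ in both cases. A Gaussian scale mixture is normal only if its scale is constant. So, for fixed $T$, no other deterministic effective sample size restores normality. In dimension one, level $1-\alpha$ then requires a multiplier of order at least $\alpha^{-1/4}$ as $\alpha\to0$.

For long sparse records, the proof gives $\hat s^2\to(1+\sigma^2)\mathbb E_P\omega^2$. The interval is then longer than the optimal one by the factor
$$
\sqrt{\gamma_d\,(1+\sigma^2)\,\mathbb E_P\omega^2}.
$$
Throughout the setting of Theorem 1(a), step-length weights with radius $z\big(\kappa h/\sum_i|X_{i+1}-X_i|\big)^{1/2}$ have asymptotically exact coverage and optimal length. They require no estimate of $\ell$.

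## 4 Conclusion and Limitations

For sparse paths in dimension at least two, the information loss predicted by ZKS is unavoidable, and their formula is within the factor $\gamma_d$ of optimal on long records. In dimension one, and for dense paths, it can understate the available information by an unbounded factor.

**Limitations and Future Work.** The results are asymptotic, average over the GP, and do not cover fixed $h$. The absence of an overlap penalty in Theorem 1(a) depends on the stationarity of the prior. The lower bounds apply to fitted KMM weights, but Theorem 3 is proved only for the true density ratio. The window $T=h^{1-d+o(1)}$ and the dense regime for the exponential kernel remain open. We report no experiments.

# Supplementary Materials

## A Preliminaries

Write $t_i=i/\ell$ and $k_{ij}=k_h(X_i,X_j)$, and extend $X_i,\omega_i$ to all integers $i$. The constants $c,C$ do not depend on $h,\ell,n$. The symbol $O(h^\infty)$ means $O(h^j)$ for every $j$.

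Every derivative of $k$ on $[0,\infty)$ is $O(e^{-s})$. Since $q$ is bounded, $0\le\Phi_Q(x)\le Ch^d$ and $\|\Phi_Q\|^2\le Ch^d$.

We use the following standard facts about $X$ (see Azaïs and Wschebor, 2009).

- It is smooth and ergodic. The supremum of each derivative over a unit interval has Gaussian tails.
- $X'(t)$ is standard normal and independent of $(X(t),X''(t))$.
- Its law has full support in each $C^j([0,T])$, because its Cameron–Martin space contains $e^{-t^2/2}$ times every polynomial.
- For $d\ge2$, almost surely $X'$ has no zero. For $d=1$, its zeros are almost surely simple, and Rice's formula gives, for $g\ge0$,
$$
\mathbb E\sum_{t\in A:\,X'(t)=0}g(X(t),X''(t))=\frac{|A|}{\sqrt{2\pi}}\,\mathbb E\big[|X''(0)|\,g(X(0),X''(0))\big].
$$

In particular, $\mathbb E\,\Pi(A)=|A|\,\mathbb E_P\omega^2$ in every dimension.

If $U\sim N(m,s^2I_d)$, bounding its density gives
$$
\mathbb E\big[(1+|U-m|^2/s^2)\,k(|U|/h)\big]\le C\min\{1,(h/s)^d\}.\tag{1}
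$$
Hence $c(t)\le C\min\{1,(h/\min(|t|,1))^d\}$.

**Lemma 1 (Meaning of $n^\star$).** *Condition on $X$. Every estimator $\tilde\mu$ satisfies $\sup_\theta\mathbb E(\tilde\mu-\mu)^2\ge1/n^\star$. Every set $\mathcal C$ that covers $\mu$ with probability at least $1-\alpha$ for all $\theta$ satisfies $\sup_\theta\mathbb E|\mathcal C|\ge2z_{1-\alpha/2}/\sqrt{n^\star}$. Both bounds are attained.*

*Proof.* If $\sum w_i=1$, then $\sum w_iY_i-\mu\sim N(0,\mathcal R(w))$. This gives attainment.

Give $\theta$ the prior $N(0,\lambda)$. The posterior of $\mu$ is normal with variance
$$
V_\lambda=\min_w\Big\{\mathcal R(w)+\lambda\big(1-\textstyle\sum w_i\big)^2\Big\}.
$$
The minimizers stay bounded because $\mathcal R(w)\ge\sigma^2|w|^2$. Hence $V_\lambda\to1/n^\star$ as $\lambda\to\infty$, which proves the first bound.

A set of measure $x$ has posterior probability at most $\mathbb P(2\sqrt{V_\lambda}|Z|\le x)$, which is concave in $x$. Jensen's inequality gives $\mathbb E|\mathcal C|\ge2z_{1-\alpha/2}\sqrt{V_\lambda}$ under the prior. Let $\lambda\to\infty$. ∎

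**Lemma 2 (Test Functions).** *For every $f\in\mathcal H$ and $\beta\in\mathbb R$,*
$$
\frac1{n^\star}\ge\frac{(\int f\,dQ-\beta)^2}{\|f\|^2+\sigma^{-2}\sum_i(f(X_i)-\beta)^2}.
$$

*Proof.* If $\sum w_i=1$, then
$$
\int f\,dQ-\beta=\Big\langle f,\Phi_Q-\sum w_i\Phi(X_i)\Big\rangle+\sum w_i(f(X_i)-\beta).
$$
Apply the Cauchy–Schwarz inequality. ∎

## B Conditional Variance (Proofs of Proposition 1 and Theorem 3)

Define
$$
G(x,y)=\omega(x)\omega(y)\langle\Phi(x)-\Phi_Q,\Phi(y)-\Phi_Q\rangle.
$$
Then $G(x,y)=\omega(x)\omega(y)k_h(x,y)+O(h^d)$ and $\int G(x,y)\,dP(x)=0$. Put $G_{ij}=G(X_i,X_j)$, $S=\ell^{-2}\sum_{1\le i,j\le n}G_{ij}$ and $a=\kappa hb_d$.

**Lemma 3.** $\ \mathbb E\,\big|S-a\,\Pi([0,T])\big|=o(aT)$.

*Proof.* Fix a large constant $M$. Let $F$ be the part of $S$ with $|t_i-t_j|>M$.

**Step 1 (Distant pairs).** We show that $\mathbb EF^2\le CT^2h^{d+1}$. This is $o(a^2T^2)$ in every dimension.

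Consider a term $\mathbb E\,G_{ij}G_{i'j'}$ in the expansion of $\mathbb EF^2$. Link two of its four times if they are within $M/3$ of each other. Each resulting cluster contains at most two of them.

For one coordinate of $X$, orthonormalize the variables within each cluster, using their sum and difference when the cluster has two distinct times. If those times are less than $1$ apart, the normalized difference is a bounded multiple of an average of $X'$. Basis variables from clusters at distance $D$ therefore have covariance at most $Ce^{-D}$. For large $M$, the Gram matrix of all the basis variables has eigenvalues in $[1/2,2]$.

Now let $D$ be the largest nearest-neighbour distance among the four times.

*Case $D>M/3$.* Say that $D$ is attained at $t_i$. Given the other three variables, $X_i\sim N(m,(1-\varrho^2)I_d)$, where $m\sim N(0,\varrho^2I_d)$ and $\varrho\le Ce^{-D}\le1/2$. This density differs from that of $P$ by at most $C(|m|+\varrho)$, in both $L^1$ and $L^\infty$. Since $G$ integrates to zero,
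$$
|\mathbb E[G_{ij}\mid X_j,X_{i'},X_{j'}]|\le Ch^d(|m|+\varrho).
$$
For $U'=X_{i'}-X_{j'}$ we have $\mathbb E[\,|m|\mid U']\le C\varrho(1+|U'|)$. So (1) gives $|\mathbb E\,G_{ij}G_{i'j'}|\le Ch^{2d}e^{-D}$.

At most $Cn^2(\ell D_0)^2$ quadruples have $D\le D_0$, because the two earliest times are then within $D_0$, and so are the two latest. Summing over integers $D_0$, this case contributes at most $CT^2h^{2d}$.

*Case $D\le M/3$.* After relabelling, the clusters are $\{t_i,t_{i'}\}$ and $\{t_j,t_{j'}\}$, with gaps $s$ and $s'$. Put $U=X_i-X_j$ and $U'=X_{i'}-X_{j'}$. By the Gram bound, each coordinate of $U'$ has conditional variance given $U$ at least
$$
\tfrac12\big(2-r(s)^2-r(s')^2\big)\ge c(s^2+s'^2).
$$
Two applications of (1) give
$$
\mathbb E|G_{ij}G_{i'j'}|\le Ch^d\min\{1,h/\sqrt{s^2+s'^2}\}.
$$
Sum over $i,j$ and over $(s,s')$ in a bounded part of $\ell^{-1}\mathbb Z^2$. The contribution is at most $CT^2h^d(\ell^{-2}+h)\le CT^2h^{d+1}$.

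**Step 2 (Reduction to a stationary sum).** Define
$$
R_i=\ell^{-1}\omega_i\sum_{j\in\mathbb Z:\,|t_j-t_i|\le M}\omega_jk_{ij}.
$$
In $S-F$, replacing $G_{ij}$ by $\omega_i\omega_jk_{ij}$ costs $O(Th^d)$. Including the indices $j\notin[1,n]$ costs, in expectation, at most $C\ell^{-1}\sum_{0<t_j\le M}t_j\,c(t_j)$. This is $O(h)$ for $d=1$ and $O(h^{3/2})$ for $d\ge2$. Both costs are $o(aT)$. It remains to compare $\ell^{-1}\sum_{i=1}^nR_i$ with $a\,\Pi([0,T])$.

**Step 3 (Dimension $d\ge2$).** The ratio $R_0/h$ is a Riemann sum in $s=t_j/h$, with mesh $1/(\ell h)\to0$. Its part with $|s|\le K$ converges in $L^1$ to $\omega_0^2\int_{-K}^Kk(|s||X'(0)|)\,ds$. By (1), the remainder has mean at most $C/K$. Hence
$$
R_0/h\to\kappa\,\omega_0^2/|X'(0)|\quad\text{in }L^1.
$$
The process $\omega(X(t))^2/|X'(t)|$ is stationary and $L^1$-continuous. Its Riemann sum over $[0,T]$ therefore differs from its integral by $o(T)$ in $L^1$. This proves the lemma for $d\ge2$.

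**Step 4 (Dimension one).** Let $\tau\to\tau_0\in(0,\infty)$ and put $\Xi=(a\ell)^{-1}\sum_{0<t_i\le\tau}R_i$. It suffices to show that $\Xi\to\Pi([0,\tau_0])$ in $L^1$. For fixed $T$, take $\tau=T$. For $T\to\infty$, use stationarity on blocks of $\lfloor\ell\rfloor$ indices, discarding one incomplete block.

We first bound the mean. Exchangeability of $(X_0,X_j)$ gives $\mathbb E\,\omega_0\omega_jk_{0j}\le\mathbb E\,\omega_0^2k_{0j}$. Bounding the conditional density of $X_j$ given $X_0$ then yields
$$
\mathbb ER_0\le\mathbb E_P\omega^2\Big[\frac1\ell+2\int_0^M\min\Big\{1,\frac{\kappa h}{\sqrt{2\pi(1-e^{-t^2})}}\Big\}dt\Big]=(1+o(1))\,a\,\mathbb E_P\omega^2 .
$$
Thus $\limsup\mathbb E\,\Xi\le\mathbb E\,\Pi([0,\tau_0])$.

We next bound $\Xi$ from below along each path. Almost surely, $X'$ has finitely many zeros in $[0,\tau_0]$, all simple and interior. Fix one of them, $t^\circ$, and fix $K>0$ and $\varepsilon\in(0,1/4)$. Suppose
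$$
h^{1/2-\varepsilon}\le|t_i-t^\circ|\le h^\varepsilon,
$$
and put $v=|X''(t^\circ)||t_i-t^\circ|$.

There is a time $t^*$ on the other side of $t^\circ$ with $X(t^*)=X_i$ and $|t^*-t^\circ|\sim|t_i-t^\circ|$. Since $h/v=o(|t_i-t^\circ|)$, the intervals of radius $Kh/v$ about $t_i$ and $t^*$ are disjoint, and $|X'|\sim v$ on both. Also $1/\ell=o(h/v)$. So, uniformly in such $i$,
$$
R_i\ge(1-o(1))\,\omega(X(t^\circ))^2\,\frac{2h}{v}\int_{-K}^Kk(|s|)\,ds .
$$
Over these indices, $\ell^{-1}\sum_i|t_i-t^\circ|^{-1}\sim(1-4\varepsilon)\log(1/h)$. Sum over the zeros, and then let $K\to\infty$ and $\varepsilon\to0$. This gives $\liminf\Xi\ge\Pi([0,\tau_0])$ almost surely.

By dominated convergence, $\mathbb E(\Pi([0,\tau_0])-\Xi)_+\to0$. With the bound on the mean, this proves convergence in $L^1$. ∎

**Proof of Proposition 1.** Take $Q=P$. By definition, $\mathbb ES/T^2=(1-c(\infty))/n_{\rm eff}^{\rm GP}$. Lemma 3 gives $\mathbb ES\sim aT$, and $c(\infty)\to0$. ∎

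**Proof of Theorem 3.** Given $X$, the error $\hat\mu-\mu$ is centred normal with variance
$$
\frac{\ell^2S+\sigma^2\sum\omega_i^2}{(\sum\omega_i)^2}.
$$
By $L^1$-continuity, $\ell^{-1}\sum\omega_i^2=\int_0^T\omega(X)^2dt+o_P(T)$. The integral has order $T$ in probability.

*Studentization.* Put $\pi_i=\omega_i^2/\sum\omega_j^2$, so that $\max_i\pi_i=O_P(1/n)$. Given $X$, the sum $\sum\pi_i(Y_i-\theta)^2$ has mean $1+\sigma^2$ and variance at most $C(\max_i\pi_i)^2\sum_{ij}k_{ij}$. This variance is $o_P(1)$, since
$$
n^{-2}\,\mathbb E\sum_{ij}k_{ij}\le c(\infty)+1/n_{\rm eff}^{\rm GP}\to0 .
$$
The same estimate gives $\hat\mu-\theta=o_P(1)$. Therefore
$$
\hat s^2=(1+\sigma^2+o_P(1))\,\frac{n\sum\omega_i^2}{(\sum\omega_i)^2}.
$$

*Limit.* By Lemma 3, Proposition 1 and $\ell a\to\infty$,
$$
\frac{n_{\rm eff}^{\rm GP}\operatorname{Var}(\hat\mu-\mu\mid X)}{\hat s^2}=\frac{\Pi([0,T])}{(1+\sigma^2)\int_0^T\omega(X)^2dt}+o_P(1).
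$$
This gives the limit law. When $T\to\infty$, the ergodic theorem gives $W=1$.

*Non-degeneracy.* Fix $T$. For $d\ge2$, the functional $W$ is $C^1$-continuous at each path $t\mapsto tv$ with $v\ne0$, where it equals $1/(b_d|v|)$. By full support, $W$ is not constant. For $d=1$, full support gives $X'>0$ on $[0,T]$ with positive probability, and then $W=0$.

*Tail for $d=1$.* Put $\zeta=X'(T/2)$ and $f(t)=\operatorname{Cov}(X(t),\zeta)$. Then $\bar X=X-\zeta f$ is independent of $\zeta$. Near $T/2$ we have $f'>0$ and
$$
X'=f'\,(\zeta-g),\qquad g=-\bar X'/f'.
$$
By full support, with positive probability $g$ has a nondegenerate local maximum there. Call its value $\zeta_0$.

Fix such an $\bar X$. If $\zeta\in(\zeta_0-\varepsilon,\zeta_0)$ and $\varepsilon$ is small, then $X'$ has a zero at which $|X''|=|f'g'|=O(\sqrt\varepsilon)$. Hence $\liminf_{x\to\infty}x^2\,\mathbb P(W>x\mid\bar X)>0$. Fatou's lemma gives $\mathbb P(W>x)\ge cx^{-2}$ for $x\ge1$. So $W$ is not constant, and the limiting miscoverage is at least
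$$
\mathbb P(|Z|>1)\,\mathbb P\big(W>(1+\sigma^2)z^2\big)\ge cz^{-4}.\qquad∎
$$

## C Proof of the Main Lower Bound (Theorem 1)

### C.1 Dimension at least two

The length $L$ has order $T$ in probability, and $\|\Phi_Q\|^2\le Ch^d=o(h/T)$.

**Step 1 (Attainment).** Put $v_i=\ell|X_{i+1}-X_i|$. Conditioning on $X_i-X_j$ and using (1) gives
$$
\mathbb E\,v_iv_jk_{ij}\le C\min\{1,(h/\min(|t_i-t_j|,1))^d\}.
$$
Pairs with $|t_i-t_j|>1$ therefore contribute $O_P(T^2h^d)=o_P(hT)$ to $\ell^{-2}\sum v_iv_jk_{ij}$. For the remaining pairs, the argument in Step 3 of Lemma 3 applies with $v_i$ in place of $\omega_i$. The limit of $R_0/h$ is now $\kappa|X'(0)|$. Hence
$$
\ell^{-2}\sum v_iv_jk_{ij}\le\kappa hL+o_P(hT),\qquad \ell^{-1}\sum v_i=L+o_P(T).
$$
For $w_i=v_i/\sum v_j$ we also have $|w|^2=O_P(1/n)=o_P(h/T)$. Thus $\mathcal R(w)\le(1+o_P(1))\kappa h/L$.

For the converse we construct a function of squared norm about $L/(\kappa h)$ that equals $1$ on the whole path, up to a high power of $h$.

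**Step 2 (The singular set).** Put
$$
\varepsilon=\frac{\min(\delta,1/4)}{3d},\qquad\rho=h^{1-\varepsilon},\qquad v=h^{1/8},\qquad\tau=h^{1/4},\qquad\Lambda=\log(1/h).
$$
Fix an integer $J\ge2$ with $2\varepsilon J\ge p$. We work on the event that $|X^{(j)}|\le\Lambda$ on $[0,T]$ for $1\le j\le J+2$. Its probability tends to one.

Call $t\in[0,T]$ *singular* if one of the following holds:

- $t$ is an endpoint;
- $|X'(t)|\le v$;
- $|X(t)-X(t')|\le\rho$ for some $t'\in[0,T]$ with $|t-t'|\ge\tau$.

Let $\Sigma$ be the image under $X$ of the singular times, and let $\Sigma_x$ be its $x$-neighbourhood.

Take a time grid of mesh $\rho/\Lambda$. Each singular time other than an endpoint is within one mesh of a grid time $t$ of one of two kinds. Either $|X'(t)|\le2v$, or $|X(t)-X(t')|\le3\rho$ for a grid time $t'$ with $|t-t'|\ge\tau/2$. Gaussian density bounds show that the expected number of such grid times is at most
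$$
C\frac{T\Lambda}\rho\Big[v^d+\frac\Lambda\rho\big((\rho/\tau)^d+T\rho^d\big)\Big]\le C\frac{T\Lambda^2}\rho\big(h^{1/4}+h^{\delta-\varepsilon d}\big).
$$
Balls of radius $8\rho$ about their images and about the two endpoints cover $\Sigma_{7\rho}$. By the choice of $\varepsilon$,
$$
\operatorname{vol}(\Sigma_{7\rho})=o_P(Th^{d-1}).
$$

**Step 3 (Covering the singular set).** Choose smooth functions $\Psi_1,\Psi_2$ with values in $[0,1]$ and with derivatives of order $j$ bounded by $C_j\rho^{-j}$, as follows:

- $\Psi_1=1$ on $\Sigma_{5\rho}$, and $\Psi_1=0$ outside $\Sigma_{7\rho}$;
- $\Psi_2=1$ on $\Sigma_{2\rho}$, and $\Psi_2=0$ outside $\Sigma_{4\rho}$.

Define
$$
f_1=\frac{\int\Psi_1(y)\Phi(y)\,dy}{\int k(|y|/h)\,dy}.
$$
Then $0\le f_1\le1$, and $f_1$ inherits the derivative bounds of $\Psi_1$. On $\Sigma_{4\rho}$ we have $f_1=1-O(h^\infty)$. Moreover,
$$
\|f_1\|^2\le Ch^{-d}\operatorname{vol}(\Sigma_{7\rho})=o_P(T/h).
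$$

Let $x:[0,L]\to\mathbb R^d$ be the arc-length parametrization of the path, and put $\chi=((1-f_1)(1-\Psi_2))\circ x$. Then $0\le\chi\le1$ and
$$
\chi=1-f_1\circ x+O(h^\infty).
$$
The function $\chi$ vanishes when $x(s)\in\Sigma_{2\rho}$. When $x(s)\notin\Sigma$ the speed exceeds $v$, so the chain rule gives
$$
|x^{(j)}(s)|\le C(\Lambda/v^2)^{j-1},\qquad 1\le j\le J+2.\tag{2}
$$
Note that $\Lambda/v^2=o(1/\rho)$. With $|g|_j=\max_{i\le j}\rho^i\|g^{(i)}\|_\infty$, it follows that $|\chi|_J\le C$.

**Step 4 (Inversion along the regular part).** Put
$$
\kappa'=h^{-1}\int_{|y|\le\rho/J}k(|y|/h)\,dy=\kappa+o(1).
$$
For $g$ extended by zero outside $[0,L]$, define
$$
\mathcal Ag(s)=\frac1{\kappa'h}\int_{|y|\le\rho/J}k\Big(\frac{|x(s+y)-x(s)|}h\Big)g(s+y)\,dy .
$$
Each application of $\mathcal A$ enlarges the support by at most $\rho/J$. For $j\le J$, the function $(I-\mathcal A)^j\chi$ is therefore supported where $\operatorname{dist}(x(s),\Sigma)\ge\rho$. So (2) holds throughout every integration window that matters.

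On such a window, write $|x(s+y)-x(s)|=|y|\,e(s,y)$, where $e(s,y)=|\int_0^1x'(s+\lambda y)\,d\lambda|$. We have $e(s,0)=1$. By (2), $e\ge1/2$ and $|\partial_s^j(e-1)|\le C|y|\rho^{-j-1}$ for $j\le J$. Hence
$$
\big|\partial_s^j\big[k(|y|e/h)-k(|y|/h)\big]\big|\le C\,\frac h\rho\,\rho^{-j}\exp\Big(-\frac{|y|}{4h}\Big).
$$
We also have $|g^{(j)}(s+y)-g^{(j)}(s)|\le|y|\rho^{-j-1}|g|_{j+1}$. For the iterates under consideration, these two bounds give
$$
|(I-\mathcal A)g|_j\le Ch^\varepsilon|g|_{j+1},\qquad j<J.
$$
Set $g=\sum_{j=0}^{J-1}(I-\mathcal A)^j\chi$. Then
$$
|g|\le1+O(h^\varepsilon),\qquad\mathcal Ag=\chi-(I-\mathcal A)^J\chi=\chi+O(h^{\varepsilon J}).
$$

**Step 5 (Synthesis).** Define $f_2=(\kappa'h)^{-1}\int_0^Lg(s)\Phi(x(s))\,ds$.

If $s\in\operatorname{supp}g$ and $|s-s'|>\rho/J$, then $|x(s)-x(s')|\ge\rho/(2J)$. When the two times differ by at least $\tau$, this holds because the time of $s$ is not singular. Otherwise the velocity changes between them by at most $\Lambda\tau=o(v)$, so the chord is at least half the arc.

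It follows that $f_2\circ x=\mathcal Ag+O(h^\infty)$ on $[0,L]$. Consequently,
$$
\|f_2\|^2=\frac1{\kappa'h}\int_0^Lg\cdot(f_2\circ x)\,ds\le(1+o(1))\frac L{\kappa h}.
$$
The function $f=f_1+f_2$ equals $1+O(h^{\varepsilon J})$ on the path. It satisfies
$$
\|f\|^2\le(1+o_P(1))\frac L{\kappa h},\qquad\sum_i(f(X_i)-1)^2\le Cnh^{2\varepsilon J}\le C.
$$
Finally, $|\int f\,dQ|\le\|f\|\,\|\Phi_Q\|=o_P(1)$. Lemma 2 with $\beta=1$ gives $n^\star\le(1+o_P(1))L/(\kappa h)$. ∎

### C.2 Dimension one

Fix the path. Constants in this subsection may depend on it. For $g\in L^1\cap L^2$, put $\Phi_g=\int g(y)\Phi(y)\,dy$. Since $k_h/(\kappa h)$ is an approximate identity,
$$
\langle\Phi_g,\Phi_{g'}\rangle/(\kappa h)\to\int gg'.\tag{3}
$$

**Attainment.** The function $g=(q+Q(\mathbb R\setminus I)/|I|)\mathbf 1_I$ is a bounded probability density with $\int(g-q)^2=H_T$. Define $w$ by moving its mass to the nearest sample point.

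Each point moves by at most $C/\ell$, so $|w|^2\le\max_iw_i\le C/\ell$. Such moves change $k_h(x,y)$ by at most $C(\ell h)^{-1}e^{-|x-y|/h}$. Integrating against $g(x)g(y)$ gives
$$
\Big\|\sum w_i\Phi(X_i)-\Phi_g\Big\|^2\le C/\ell .
$$
Since $1/\ell=o(h)$, (3) gives $\mathcal R(w)/(\kappa h)\to H_T$.

**Lower bound.** Let $I_\eta$ be the $\eta$-neighbourhood of $I$, and put $\beta=-Q(\mathbb R\setminus I_\eta)/|I_\eta|$. Let $g=\beta$ on $I_\eta$ and $g=q$ elsewhere, and take $f=\Phi_g/(\kappa h)$.

On $I$ we have $f=\beta+O(h^\infty)$. By (3),
$$
\kappa h\|f\|^2\to\int g^2,\qquad\int f\,dQ-\beta\to\int gq-\beta=\int g^2 .
$$
Lemma 2 gives $\liminf1/(\kappa hn^\star)\ge\int g^2$, a bound that is trivial if $g=0$. As $\eta\to0$, we have $\int g^2\to H_T$. ∎

**Order of $H_T$ without shift.** Let $M_T$ be the maximum of $X$, or of $-X$, on $[0,T]$. As $T\to\infty$, the variable $(T/2\pi)e^{-M_T^2/2}$ converges in law to a standard exponential (Leadbetter et al., 1983, Chapter 8). For $Q=P$, the integral $\int_{M_T}^\infty q^2\asymp e^{-M_T^2}/M_T$ therefore has order $T^{-2}(\log T)^{-1/2}$ in probability. The second term of $H_T$ is smaller by a factor of order $\log T$.

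## D Dense Paths (Proof of Theorem 2)

Put $\varepsilon=\delta/(2d)$ and $\rho=h^{1+\varepsilon}$. Then $\ell\rho\ge1$ and $T\rho^{d-1}\ge h^{-\delta/2}$. Fix an integer $J$ with $2\varepsilon J\ge p$, and a large integer $K=K(J,d)$. Cover the support of $Q$ by grid cubes of side $K\rho$, and divide each cube into cells of side $\rho$.

**Step 1 (Every cell contains at least $cn\rho^d$ samples).** Write $X(t)=(2/\pi)^{1/4}\int e^{-(t-s)^2}d\mathsf B(s)$, where $\mathsf B$ is a $d$-dimensional Brownian motion. Let $\tilde X(t)$ be the same integral restricted to $|t-s|\le\frac12\log n$. Each coordinate of $X(t)-\tilde X(t)$ has variance at most $e^{-c\log^2n}$. So $\max_i|X_i-\tilde X(t_i)|\le\rho/4$, except with probability $O(h^\infty)$.

Split the indices into blocks of length $N=\lceil\ell\log n\rceil$, and keep every second complete block. Fix a cell. Let $Z_b$ count the points $\tilde X(t_i)$ from kept block $b$ that lie in the concentric open cube of side $\rho/2$.

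The $Z_b$ are independent, and $\mathbb EZ_b\ge cN\rho^d$. Comparison with $X$ and the Gaussian density bound give
$$
\mathbb EZ_b^2\le CN\rho^d\sum_{|j|\le N}\min\Big\{1,\frac{\rho}{\min(|t_j|,1)}\Big\}+O(h^\infty)\le CN\rho^d\,\ell\rho\log n .
$$
For independent nonnegative variables, Maurer (2003) shows that
$$
\mathbb P\Big(\sum Z_b\le\sum\mathbb EZ_b-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathbb EZ_b^2}\Big).
$$
Hence $\sum Z_b\ge cn\rho^d$, except with probability $\exp(-cT\rho^{d-1}/\log n)=O(h^\infty)$. A union bound over the $O(\rho^{-d})$ cells proves the claim.

**Step 2 (Local quadrature).** We use the norming-set argument of Jetter et al. (1999). Let $\nu_E$ be the uniform distribution on the samples in a cell $E$.

For $K$ large, a polynomial $\varphi$ of degree less than $J$ oscillates by at most $\frac12\sup_D|\varphi|$ on each cell of a cube $D$. Hence
$$
\sup_D|\varphi|\le2\max_{E\subset D}\Big|\int\varphi\,d\nu_E\Big|.
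$$
By the Hahn–Banach theorem, there are numbers $a_E$ with $\sum_{E\subset D}|a_E|\le2Q(D)$ such that
$$
\sum_{E\subset D}a_E\int\varphi\,d\nu_E=\int_D\varphi\,dQ
$$
for all these polynomials.

Let $w$ be the weights of the measure $\sum_Ea_E\nu_E$. They sum to one. Since $Q(D)\le C\rho^d$, Step 1 gives $|w_i|\le C/n$.

For the squared-exponential kernel, every $f$ with $\|f\|\le1$ has derivatives of order $J$ bounded by $Ch^{-J}$. Taylor expansion on each cube gives
$$
\Big\|\sum w_i\Phi(X_i)-\Phi_Q\Big\|^2\le C(\rho/h)^{2J}=Ch^{2\varepsilon J}\le C/n .
$$
Thus $\mathcal R(w)\le C/n$, which proves $n^\star\ge cn$. Conversely, $\sum w_i=1$ forces $\mathcal R(w)\ge\sigma^2/n$. ∎
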